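# The size of linear programs for static-arbitrage lower bounds on basket options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a linear program (LP) must be to describe exactly the portfolios of cash, forwards and vanilla calls that sub-replicate a European basket call. With $n$ assets and $m$ calls per asset, Peña, Vera and Zuluaga gave an LP of size $O(nm)$ for super-replication, while their LP for sub-replication runs over $(m+1)^n$ cells. We show that for every fixed $n\ge3$ the worst-case size of the smallest LP for sub-replication is $m^{\lfloor n/2\rfloor+1-o(1)}$. A meet-in-the-middle formulation attains this exponent for all strikes and weights. The matching lower bound uses no complexity assumption, and holds for equally spaced strikes and suitable weights arbitrarily close to one. It extends to formulations over products of convex cones of bounded dimension, and to LPs with price-independent constraints and objective affine in the prices that only compute the value of the bound.

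## 1 Introduction

We consider the sharp lower bound on the price of a European basket call that follows from the absence of arbitrage and the prices of vanilla calls with the same maturity. This *static-arbitrage* bound is computed by finding the most expensive portfolio of the quoted instruments whose payoff never exceeds that of the basket call. These portfolios form a polyhedron that depends on the strikes and weights, but not on the prices. Our question is how many inequalities are needed to describe it when auxiliary variables are allowed.

The question comes from the work of Peña, Vera and Zuluaga [17]. They formulate both the upper and the lower bound as linear programs with a block of constraints for each cell on which the quoted payoffs are affine. With $n$ assets and $m$ calls per asset there are $(m+1)^n$ cells. For the upper bound they reduce the formulation to size $O(nm)$ [17, Thm. 11]. They point out that the lower bound has a different character, and announce only weaker results for it.

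Small formulations of the lower bound are known in special cases. D'Aspremont and El Ghaoui [6] treat one call per asset. Hobson, Laurence and Wang, who solved the upper bound problem in [12], treat two assets with a continuum of strikes in [13]. Peña, Vera and Zuluaga [18] give tractable LPs for $n=2$ and for $m=1$. The general case has been approached numerically, for instance by cutting planes [15] and by rearrangement [1]. On the negative side, Bertsimas and Popescu [5] prove NP-hardness for multi-asset option bounds. Superpolynomial size bounds are known for the related knapsack polytopes [2, 19], and Pelleriti and Pokutta [16] recently made them exponential in the number of items, also for semidefinite programs. These results do not identify the exponent of $m$ for a given number of assets. The closest sharp exponent that we know of is Erickson's $\lceil n/2\rceil$ for the $n$-SUM problem, in a restricted decision tree model [8].

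We show that the exponent for sub-replication is $\lfloor n/2\rfloor+1$ for every $n\ge3$. We give an LP with at most $11n(m+1)^{\lfloor n/2\rfloor+1}$ inequalities (Theorem 1). We then exhibit baskets for which, with $n$ fixed, no exact formulation is smaller by more than a factor $\exp(O((\log m)^{2/3}))$ (Theorem 4). Thus the linear-size formulation of [17] has no counterpart for the lower bound, even with three assets. Allowing cones of bounded dimension does not lower the exponent. Neither does asking only for the value of the bound, as long as the prices enter only the objective, affinely (Corollary 5).

The proof constructs, for each of about $m^{\lfloor n/2\rfloor+1}$ scenarios, a portfolio that falls short of the basket payoff in that scenario but matches it in many others. The latter are placed by random hashing, so that one inequality can account for the shortfall in only a few scenarios. Four assets require an additional rank argument.

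Several ingredients are borrowed. The formulation combines the splitting of Horowitz and Sahni [14] with the running maxima of van Herk [22]. The size bound uses the factorization principle of [23, 10], a variant of the sunflower argument of Erdős and Rado [7] (used for lower bounds by Razborov [20]), and Behrend's digits and spheres [3]. Zero patterns were used to bound formulations over products of small cones by Fawzi [9] and Saunderson [21].

Section 2 introduces the notation and the new formulation. Section 3 proves that its exponent is optimal. Section 4 illustrates the results with two comparisons.

## 2 Sub-replication via linear programming

Assume that a forward and $m\ge1$ calls are quoted on each of $n\ge 3$ assets, with strikes
$$0=K_i^0<K_i^1<\dots<K_i^m,\qquad i=1,\dots,n.$$
The basket call has weights $w\in\mathbf R^n$ and strike $K_0\in\mathbf R$. A portfolio $(z,y)$ has payoff $z+\sum_i f_i(s_i)$, where $f_i(t)=\sum_{j=0}^m y_i^j(t-K_i^j)^+$. Its *gap* is
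$$G(s)=(w\cdot s-K_0)^+-z-\sum_{i=1}^n f_i(s_i).$$
Let $\mathrm{Sub}$ be the set of portfolios with $G\ge0$ on $\mathbf R^n_+$. Given the prices $p$, the optimal sub-replication problem of [17] is
$$\sup\{z+p\cdot y:\ (z,y)\in\mathrm{Sub}\}.\tag{DL}$$

A *$d$-formulation of size $R$* of a set expresses it as an affine image of
$$\mathcal A\cap(\mathcal K_1\times\dots\times\mathcal K_R\times\mathbf R^l),\tag{1}$$
where $\mathcal A$ is an affine subspace and each $\mathcal K_j\subseteq\mathbf R^d$ is a closed convex cone. An LP formulation with $R$ inequalities, and any number of variables and equations, is a $1$-formulation of size $R$.

We write $e$ for the vector of ones and $e_i$ for the unit vectors, and we put
$$\kappa=\lfloor n/2\rfloor+1,\qquad h=n-\kappa=\lceil n/2\rceil-1.$$

**Theorem 1** *For all strikes, all $w\in\mathbf R^n$ and all $K_0\in\mathbf R$, the set $\mathrm{Sub}$ has an LP formulation with at most $11n(m+1)^\kappa$ inequalities.*

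The proof relies on two lemmas. Let $\mathcal S$ be the finite set of points $s\in\mathbf R^n_+$ of the following two kinds:

- every coordinate of $s$ is a strike (possibly $0$);
- $w\cdot s=K_0$, and for some $i$ with $w_i\ne0$ every coordinate other than $s_i$ is a strike.

Let $\mathcal R$ consist of the vectors $e_i$ and the vectors $|w_l|e_i+|w_i|e_l$ with $w_iw_l<0$.

**Lemma 2** *A portfolio belongs to $\mathrm{Sub}$ if and only if $G\ge0$ on $\mathcal S$ and*
$$\lim_{t\to\infty}G(tr)/t=(w\cdot r)^+-\sum_{i,j}y_i^jr_i\ge0\quad\text{for all }r\in\mathcal R.\tag{2}$$

*Proof.* Necessity is clear. The hyperplanes $s_i=K_i^j$ and $w\cdot s=K_0$ cut $\mathbf R^n_+$ into pointed polyhedra on which $G$ is affine. The vertices of each one lie in $\mathcal S$, and its recession cone is generated by elements of $\mathcal R$. The slope of $G$ along a recession direction $r$ is the limit in (2). □

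**Lemma 3** *Let $a$ and $b$ range over two sets with at most $M$ elements each. Let $\alpha_a,\beta_b$ be real numbers and $\phi_a,\psi_b$ affine functions of $(z,y)$. Let $I$ be a closed half-line or a compact interval of positive length. Then the system*
$$\phi_a+\psi_b\le0\quad\text{whenever }\alpha_a+\beta_b\in I$$
*has an LP formulation with at most $6M$ inequalities.*

*Proof.* If $I$ has finite length $\lambda$, group the indices $b$ into blocks according to the value of $\lfloor\beta_b/\lambda\rfloor$. Otherwise use one block. Sort each block by $\beta_b$. Introduce variables $u_b,v_b$ with
$$u_b\ge\psi_b,\quad u_b\ge u_{b^-},\qquad v_b\ge\psi_b,\quad v_b\ge v_{b^+},$$
where $b^-$ and $b^+$ are the predecessor and successor of $b$ in its block, when they exist. The least solution consists of the maxima of $\psi$ over the initial and final segments of the blocks.

For each $a$, the set $\{b:\beta_b\in I-\alpha_a\}$ is the union of at most one final segment, starting at some $b$, and at most one initial segment, ending at some $b'$. It remains to impose $\phi_a+v_b\le0$ and $\phi_a+u_{b'}\le0$. □

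*Proof of Theorem 1.* We formulate the conditions of Lemma 2. On each side of $w\cdot s=K_0$, the gap is a sum of functions of single coordinates. Split the assets into two groups of at most $\lceil n/2\rceil$ each. The points of the first kind then give two systems as in Lemma 3, with $M\le(m+1)^\kappa$.

For the points of the second kind, fix $i$ and an interval $[K_i^j,K_i^{j+1}]$, where $K_i^{m+1}=\infty$. On this interval $f_i$ is affine. After substituting $s_i=(K_0-\sum_{l\ne i}w_ls_l)/w_i$, the gap is again a sum of functions of the remaining single coordinates. The restriction on $s_i$ says that $\sum_{l\ne i}w_ls_l$ lies in a fixed interval. Splitting these $n-1$ assets evenly gives a system as in Lemma 3 with $M=(m+1)^{\kappa-1}$. There are at most $n(m+1)$ such systems.

Adding (2), we obtain at most $(12+6n)(m+1)^\kappa+n^2\le11n(m+1)^\kappa$ inequalities. □

## 3 Optimality of the exponent

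We now show that Theorem 1 cannot be improved by any power of $m$.

**Theorem 4** *Fix $n\ge3$. There exist $H^1,\dots,H^h\in\mathbf Z^n$ and $\gamma>0$ such that, for every $d\ge1$, the following holds for some constants $c$ and $m_0$. Assume $m\ge m_0$, $0<\epsilon\le1/(\gamma m)$, and*
$$K_i^j=j,\qquad w=e+\sum_{r=1}^h\epsilon^rH^r,\qquad K_0=\lfloor m/2\rfloor\,e\cdot w.\tag{3}$$
*Then every $d$-formulation of $\mathrm{Sub}$ has size at least*
$$m^{\lfloor n/2\rfloor+1}\exp\big(-c(\log m)^{2/3}\big).\tag{4}$$

The case $d=3$ covers exponential and power cones. It also bounds the total dimension of any second-order cone formulation, since a second-order cone of dimension $k$ can be written with at most $k$ cones of dimension three.

**Corollary 5** *In the setting of Theorem 4, consider a maximization LP with $R$ inequalities whose constraints do not depend on $p$ and whose objective is affine in $p$. Assume that its value equals that of* (DL) *whenever $p$ is generated by a distribution on $\mathbf R^n_+$ with finite mean. Then $R+n(m+2)+1$ is at least* (4).

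*Proof.* The LP maximizes $z+p\cdot y$ over a polyhedron $Q$ that has a formulation of size $R$. Let $\mathcal N$ be the cone of portfolios with nonnegative payoff. It is described by the $n(m+2)+1$ inequalities
$$t_i\le f_i(K_i^j),\qquad \sum_jy_i^j\ge0,\qquad z+\sum_it_i\ge0.$$
The dual cone $\mathcal N^*$ is the closure of the cone generated by the vectors $(1,p)$ in the statement. The support functions of $Q$ and $\mathrm{Sub}$ are finite and equal on the latter cone. Being polyhedral, they agree on $\mathcal N^*$. Subtracting $\mathcal N$ from a set preserves its support function on $\mathcal N^*$ and makes it infinite elsewhere. Hence $Q-\mathcal N=\mathrm{Sub}-\mathcal N=\mathrm{Sub}$, and Theorem 4 applies. □

By LP duality, the corollary also covers minimization LPs in which the prices enter only the right-hand side, affinely.

Sections 3.1 and 3.2 state the three components of the proof of Theorem 4. Sections 3.3 and 3.4 deduce the theorem, and the components are proved in Section 3.5. From now on $m$ is sufficiently large, and implied constants depend only on $n$ and $d$.

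### 3.1 Weights and scenarios

Put $H^0=e$ and $\xi=H^h$, and let
$$C=\{x\in\mathbf R^n:\ H^r\cdot x=0,\ r=0,\dots,h-1\}.$$
For $J\subseteq\{1,\dots,n\}$, let $u^J$ be the vector $u$ with its entries outside $J$ set to zero. When $n$ is even, a *half* is a set $J$ of $n/2=h+1$ indices, and $\{J,J^c\}$ is a *bisection*. A vector $u\in C$ *splits* along this bisection if $u^J\in C$. A subspace splits if all its vectors do. We choose the $H^r$ so that the following hold.

**(H1)** The matrices with rows $H^0,\dots,H^{h-1}$ and $H^0,\dots,H^h$ have no zero maximal minor, and $\xi_n=0$.

**(H2)** If $n\ge6$ is even, no nonzero vector of $C$ splits along two different bisections.

To see that this is possible, start with a generic $(h+1)\times n$ matrix, and let $\hat H$ consist of its first $h$ rows. All entries and minors are nonzero. Two different bisections cut the indices into four parts of sizes $k,k,h+1-k,h+1-k$, with $1\le k\le h$. If $u$ splits along both, then the vectors $\hat Hu^P$ for the four parts $P$ agree up to sign. They therefore lie in four generic subspaces of $\mathbf R^h$ whose codimensions add up to $2h-2$, which is at least $h$ when $n\ge6$. So they vanish, and $u=0$ because any $h$ columns of $\hat H$ are independent.

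These are open conditions, so the matrix can be taken rational. They are preserved when we scale the columns to get $H^0=e$, scale the other rows to make them integral, and subtract a multiple of $e$ from $\xi$ to get $\xi_n=0$. Put $\gamma=\max_{0\le r\le h}\|H^r\|_1$.

Let $D=\lceil(\log m)^{2/3}\rceil$. Choose a prime $q$ with $\frac12(m/4)^{1/D}\le q\le(m/4)^{1/D}$, and note that $D\le q$. Let $C_q\subseteq\mathbf F_q^n$ be defined by the same equations as $C$. The rank conditions in (H1) and (H2) amount to finitely many nonzero integer determinants, so they also hold over $\mathbf F_q$. We shall use the following consequences of (H1).

- Both $C$ and $C_q$ have dimension $\kappa$, and their nonzero vectors have at least $\lceil n/2\rceil$ nonzero entries.
- For each half $J$, the vectors of $C_q$ that vanish outside $J$ form a line $U_J$ with support $J$. The support of a subspace is the set of coordinates that do not vanish identically on it.
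- For each half $J$, the forms $x_i$, $i\in J$, and $\xi\cdot x$ span all linear forms on $C$. Indeed, a common zero of these forms has at most $h+1$ nonzero entries and is orthogonal to $H^0,\dots,H^h$.

Put $\beta=\lfloor q/(4\gamma)\rfloor$ and
$$A=\Big\{\sum_{k=0}^{D-1}a_kq^k:\ a_k\in\mathbf Z,\ |a_k|\le\beta\Big\},\qquad X=\{x\in A^n\cap C:\ \xi\cdot x\ge0\}.$$
Each $a\in A$ satisfies $|a|\le m/8$ and has a unique digit vector $\bar a\in\mathbf Z^D$. For $x\in A^n$, let $\bar x$ be the $n\times D$ matrix with rows $\bar x_i$. Since $\gamma\beta<q$ there are no carries, so $x\in C$ if and only if all columns of $\bar x$ lie in $C$. The lattice $C\cap\mathbf Z^n$ has $\Omega(q^\kappa)$ points in $[-\beta,\beta]^n$, and $A^n\cap C$ is symmetric about the origin. Therefore
$$m^\kappa\exp(-O(D))\le|X|<q^{nD}.\tag{5}$$

The points of $X$ index our scenarios. Call $\Psi:X\to\mathbf R$ *admissible* if it is nonnegative and
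$$\Psi(x)=\sum_{i=1}^n\phi_i(x_i)+\sigma(x_n)\,\xi\cdot x\tag{6}$$
for some functions $\phi_i,\sigma:A\to\mathbf R$.

**Proposition 6** *Assume that $\mathrm{Sub}$, with the data* (3), *has a $d$-formulation of size $R$. Then there are subspaces $V_0,\dots,V_R\subseteq\mathbf R^X$ of dimension at most $d$ such that every admissible $\Psi$ can be written as*
$$\Psi=\sum_{j=0}^R\Psi_j,\qquad\Psi_j\in V_j,\quad\Psi_j\ge0.\tag{7}$$

*Proof.* See Section 3.5. □

Fix such subspaces. By (5), we may assume $R+1\le|X|$. A *support of $V_j$* is a set $\{x:f(x)\ne0\}$ with $f\in V_j$. The zero set of $f$ is determined by any maximal subset of it on which the evaluation functionals of $V_j$ are independent. Hence $V_0,\dots,V_R$ have at most $|X|(|X|+1)^d$ supports altogether.

### 3.2 Sunflowers and hashing

The *type* of a pair $x,x'\in X$ is the column space of $\bar x-\bar x'$ modulo $q$, a subspace of $C_q$. Its support is exactly $\{i:x_i\ne x_i'\}$. For a subspace $U\subseteq C_q$, a *$U$-sunflower* is a subset of $X$ in which every two distinct points have type $U$. Having type contained in $U$ is an equivalence relation, whose classes we call *$U$-flats*.

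A *scheme* consists of:

- a subspace $U_0\subseteq C_q$ of dimension at most one, which determines the family $\mathcal U$ of all nonzero subspaces of $C_q$ other than $U_0$;
- a *leader* $\ell(U)\in\operatorname{supp}U$ for each $U\in\mathcal U$;
- when $n$ is even, a *first half* $J$ of each bisection, and an index $i_J\in J$.

We require the following for each first half $J$.

**(S1)** If $U\in\mathcal U$ splits along $\{J,J^c\}$ and $U\ne U_{J^c}$, then $\ell(U)=i_J$.

**(S2)** If $U_{J^c}\in\mathcal U$, then $n\in J^c$.

A subspace as in (S1) lies in $U_J\oplus U_{J^c}$ and not in $U_{J^c}$, so its support contains $J$.

Fix the parameters
$$b=\big\lceil\sqrt{(d+4)nD}\,\big\rceil,\quad E=4n\kappa b,\quad N=q^{6\kappa E},\quad N'=q^{25}N,\quad\Gamma=\big((dN'+1)q^\kappa\big)^\kappa.$$
Since $\log q\le(\log m)^{1/3}$, we have
$$q^E\le\Gamma=\exp\big(O((\log m)^{2/3})\big).\tag{8}$$

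Given a scheme, a *fan at* $v\in X$ is a set $P$ of $N'$ points such that, for some $U\in\mathcal U$, the set $P\cup\{v\}$ is a $U$-sunflower and $x_{\ell(U)}<v_{\ell(U)}$ for all $x\in P$. We call $v$ *exposed* for $V_j$ if some support of $V_j$ contains $v$ but contains no fan at $v$.

**Lemma 7** *For every scheme and every $j$, the points exposed for $V_j$ lie in at most $\Gamma$ $U_0$-flats.*

The next lemma provides hash values that hit many sunflowers and satisfy no accidental relations. Products with $L$ are taken modulo $q$.

**Lemma 8** *Let $\Theta$ be a nonempty set of at most $q^{25}$ tags. Let $\mathcal F$ be a family of at most $q^{(d+4)nD}$ pairs $(v,P)$, where $|P|=N$, $v\notin P$, and $P\cup\{v\}$ is a sunflower. Then there exist $L\in\mathbf F_q^{D\times E}$ and a finite set $\Lambda$ of labels with the following properties. Each $t\in\Lambda$ carries a tag, a nonzero subspace $U_t\subseteq C_q$, and an $n\times E$ matrix $Z_t$ with columns in $U_t$ and rows $Z_{t,i}$. Moreover:*

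(a) *For each $(v,P)\in\mathcal F$ of type $U$ and each tag, there are $x\in P$ and a label $t$ with that tag such that $U_t=U$ and $(\bar x-\bar v)L=Z_t$.*

(b) *For each $i$, the rows $Z_{t,i}$ with $i\in\operatorname{supp}U_t$ are nonzero and pairwise distinct.*

(c) *Put $Z_0=0$, and let $t_1,\dots,t_n\in\Lambda\cup\{0\}$. Assume that the matrix with rows $Z_{t_i,i}$ has all its columns in $C_q$. Then $u^{J_t}\in C_q$ for all $t\in\Lambda$ and $u\in U_t$, where $J_t=\{i:t_i=t\}$.*

### 3.3 General case: $n\ne4$

Take $U_0=\{0\}$. For odd $n$, any choice of leaders gives a scheme. For even $n\ge6$, let the first halves be those not containing $n$, and put $i_J=\min J$. Then (S2) holds. By (H2), condition (S1) prescribes at most one leader for each subspace, and we choose the other leaders arbitrarily.

For each $v\in X$ and each support that contains a fan at $v$, choose $N$ points $P$ of one such fan and put $(v,P)$ in $\mathcal F$. Apply Lemma 8 with a single tag.

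Fix $x^*\in X$. We label some pairs $(i,a)$, $a\in A$, as follows. The pair $(i,x_i^*)$ gets label $0$. The pair $(i,a)$ gets label $t\in\Lambda$ if
$$i\in\operatorname{supp}U_t,\qquad(\bar a-\bar x_i^*)L=Z_{t,i},\qquad\text{and }a<x_i^*\text{ in case }i=\ell(U_t).\tag{9}$$
By Lemma 8(b), no pair gets two labels.

Next we define functions $\psi_{t,i}$ on $X$ for $i\in\operatorname{supp}U_t$. If $U_t=U_{J^c}$ for a first half $J$, choose them so that
$$\sum_{i\in J^c}\psi_{t,i}(x)=-1+x_{i_J}^*-x_{i_J},\tag{10}$$
where $\psi_{t,i}$ is affine in $x_i$ for $i<n$, and $\psi_{t,n}$ is affine in $x_n$ and $\xi\cdot x$. This is possible by (S2) and the third consequence of (H1). For every other label, put
$$\psi_{t,i}=-1\ \text{ if }i=\ell(U_t),\qquad\psi_{t,i}=0\ \text{ otherwise}.\tag{11}$$
Finally, let
$$\Psi(x)=1+\sum_{i=1}^n\begin{cases}0&\text{if }(i,x_i)\text{ has label }0,\\ \psi_{t,i}(x)&\text{if }(i,x_i)\text{ has label }t\in\Lambda,\\ M&\text{if }(i,x_i)\text{ has no label.}\end{cases}\tag{12}$$
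Here $M$ is so large that $\Psi(x)>0$ whenever the last case occurs for some $i$.

**Claim 9** *The function $\Psi$ is admissible and $\Psi(x^*)=1$. Every support that contains a fan at $x^*$ contains a zero of $\Psi$.*

*Proof.* Clearly $\Psi$ has the form (6) and $\Psi(x^*)=1$. To prove nonnegativity, assume that each $(i,x_i)$ has a label $t_i$. The matrix $(\bar x-\bar x^*)L$ has rows $Z_{t_i,i}$ and columns in $C_q$. If a nonzero label $t$ occurs, then $\emptyset\ne J_t\subseteq\operatorname{supp}U_t$. By Lemma 8(c), some $u^{J_t}$ is a nonzero vector of $C_q$, so $|J_t|\ge\lceil n/2\rceil$. Hence at most two nonzero labels occur. If none does, then $\Psi(x)=1$.

*One label $t$.* In case (11) we have $\Psi(x)\in\{0,1\}$. In case (10) we have $J_t=J^c$, so $\Psi(x)=x_{i_J}^*-x_{i_J}$. This is zero because $(i_J,x_{i_J})$ has label $0$.

*Two labels.* They occupy complementary halves, and by Lemma 8(c) both subspaces split along this bisection. Let $t$ occupy the first half $J$, and let $t'$ occupy $J^c$. By (S1), $\ell(U_t)=i_J$. Thus $t$ contributes $-1$, and (9) gives $x_{i_J}\le x_{i_J}^*-1$. If $U_{t'}=U_{J^c}$, then the contribution (10) of $t'$ is nonnegative. Otherwise $\ell(U_{t'})=i_J\notin J^c$, and $t'$ contributes $0$. In both cases $\Psi(x)\ge0$.

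For the last statement, take the pair $(x^*,P)\in\mathcal F$ chosen for the support, and take $x$ and $t$ from Lemma 8(a). The pairs $(i,x_i)$ have label $t$ for $i\in\operatorname{supp}U_t$, and label $0$ for the other $i$. Both (10) and (11) then give $\Psi(x)=0$. □

*Proof of Theorem 4 for $n\ne4$.* Decompose $\Psi$ as in (7). Some $\Psi_j$ is positive at $x^*$. Its support contains no zero of $\Psi$, and hence no fan at $x^*$. So every $x^*\in X$ is exposed for some $V_j$. The $\{0\}$-flats are single points, and Lemma 7 gives $|X|\le(R+1)\Gamma$. Now (4) follows from (5) and (8). □

### 3.4 Special case: $n=4$

Here $C=\{x:e\cdot x=0\}$, and the vector $(1,-1,-1,1)$ splits along two bisections. We use two schemes, each of which leaves out one direction. If $R$ were small, two disjoint groups of terms in (7) would each have to supply the whole value $\Psi(x^*)$.

For $\rho\in\{1,2\}$ put $\rho'=3-\rho$. In *scheme $\rho$* we take $U_0=U_{\{\rho',3\}}$. The first halves are those containing $\rho$, and $i_J=\rho$. The leader of $U\in\mathcal U$ is $\rho$ if $\rho\in\operatorname{supp}U$, and $4$ otherwise. In the latter case $4\in\operatorname{supp}U$, because $U\ne U_0$. Conditions (S1) and (S2) are immediate.

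The $U_0$-flats of scheme $\rho$ are the subsets of $X$ with prescribed $x_\rho$ and $x_4$. We call them *$\rho$-lines*. There are at most $m^2$ of them, and a $1$-line meets a $2$-line in at most one point.

**Step 1: hashing.** Given $x^*\in X$, define
$$\nu_i(x)=\big(\bar x_1^*\cdot(\bar x_i-\bar x_i^*),\ \bar x_2^*\cdot(\bar x_i-\bar x_i^*)\big)\in\mathbf Z^2,\qquad\nu_J=\sum_{i\in J}\nu_i.$$
Note that $\nu_i(x)$ depends on $x$ only through $x_i$, and that $\nu_{J^c}=-\nu_J$ on $X$. The eight entries of $\nu=(\nu_1,\dots,\nu_4)$ are at most $2D\beta^2$ in absolute value. So $\nu$ takes values in a set of size at most $q^{24}$ that does not depend on $x^*$. The tags are the pairs $(\rho,\omega)$ with $\omega$ in this set.

Consider each $x^*,v\in X$, each $\rho$, and each support containing a fan at $v$ in scheme $\rho$. Choose $N$ points $P$ of one such fan on which $\nu$ is constant, and put $(v,P)$ in $\mathcal F$. Then $|\mathcal F|\le2|X|^3(|X|+1)^d\le q^{(d+4)nD}$, and we apply Lemma 8.

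**Step 2: choice of $x^*$.** For a $\rho$-line $\lambda$, let $I(\lambda)$ be the set of $j$ such that $\lambda$ contains a point exposed for $V_j$ in scheme $\rho$. By Lemma 7, each $j$ belongs to $I(\lambda)$ for at most $\Gamma$ $\rho$-lines. Let $W(\lambda)$ be the span of the constant functions and the $V_j$ with $j\in I(\lambda)$.

Divide the points $v\in\lambda$ into classes according to the values of
$$\bar vL,\qquad\bar v_1\cdot\bar v_2,\qquad\|\bar v_{\rho'}\|_2^2.$$
There are at most $q^{4E+6}$ classes. For $x^*\in X$, let $\lambda_\rho$ be its $\rho$-line, and let $Y_\rho$ consist of the points $v\in\lambda_\rho$ in the class of $x^*$ with $v_{\rho'}<x_{\rho'}^*$. Call $x^*$ *good* if

(i) $I(\lambda_1)\cap I(\lambda_2)=\emptyset$;

(ii) for $\rho=1,2$, every $f\in W(\lambda_\rho)$ that vanishes on $Y_\rho$ vanishes at $x^*$.

At most $(R+1)\Gamma^2$ points violate (i). Within one class of a line $\lambda$, the functions witnessing violations of (ii) form a triangular system. So the class has at most $\dim W(\lambda)\le1+d|I(\lambda)|$ such points. Hence the number of points that are not good is at most
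$$(R+1)\Gamma^2+2q^{4E+6}\big(m^2+d(R+1)\Gamma\big).\tag{13}$$

**Step 3: an admissible function.** Fix $x^*$ and put $Y=\{x^*\}\cup Y_1\cup Y_2$. Distinct vectors $a,a'$ of equal Euclidean norm satisfy $a\cdot(a'-a)<0$. Therefore
$$\begin{aligned}\nu(v)&=\big(0,\ (0,-\tau),\ (0,\tau),\ 0\big)&&\text{for }v\in Y_1,\\ \nu(v)&=\big((-\tau,0),\ 0,\ (\tau,0),\ 0\big)&&\text{for }v\in Y_2,\end{aligned}$$
where $\tau>0$ depends on $v$. Checking $J=\{1,2\},\{1,3\},\{1,4\}$ gives
$$\nu_J(v)\ne\nu_J(v')\quad\text{for every half }J\text{ and all }v\in Y_1,\ v'\in Y_2.\tag{14}$$

A label $t$ with tag $(\rho,\omega)$ is *active* if $U_t$ belongs to the family $\mathcal U$ of scheme $\rho$, and there are $v\in Y_\rho$ and $x'\in X$ such that the pair $x',v$ has type $U_t$ and $\nu(x')=\omega$. If in addition $U_t$ splits along $\{J,J^c\}$, then $\sum_{i\in J}(\bar x_i'-\bar v_i)$ vanishes modulo $q$. It vanishes over the integers because $4\beta<q$. In that case
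$$\sum_{i\in J}\omega_i=\nu_J(v).\tag{15}$$

We define $\Psi$ by (9)–(12) with three changes.

- All pairs $(i,v_i)$ with $v\in Y$ get label $0$.
- Only active labels are used, and a label with tag $(\rho,\omega)$ follows scheme $\rho$.
- For $(i,x_i)$ to get such a label, we also require $\nu_i(x)=\omega_i$.

Since $(\bar v-\bar x^*)L=0$ for $v\in Y$, it remains true that no pair gets two labels, and that label $0$ corresponds to a zero row.

**Claim 10** *The function $\Psi$ is admissible and equals $1$ on $Y$. If $v\in Y_\rho$, then every support that contains a fan at $v$ in scheme $\rho$ contains a zero of $\Psi$.*

*Proof.* The form (6) and the values on $Y$ are clear. As in Claim 9, nonnegativity reduces to fully labeled points $x$ with one or two nonzero labels.

With one label, either $\Psi(x)\in\{0,1\}$, or $\Psi(x)=x_\rho^*-x_\rho$ and $(\rho,x_\rho)$ has label $0$. The latter value is nonnegative, because $v_1\le x_1^*$ and $v_2\le x_2^*$ for all $v\in Y$.

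Two labels occupy halves $J$ and $J^c$ along which both subspaces split. Let $v,v'$ be the points of $Y_1\cup Y_2$ that witness their activity. By (15), $\nu_J(x)=\nu_J(v)$ and $\nu_{J^c}(x)=\nu_{J^c}(v')$. Thus $\nu_J(v)=\nu_J(v')$, and by (14) the two labels follow the same scheme. The two-label argument of Claim 9 now applies without change.

For the last statement, take the pair $(v,P)$ chosen in Step 1 for $x^*$, $\rho$ and the support, and let $\omega$ be the value of $\nu$ on $P$. Lemma 8(a) with tag $(\rho,\omega)$ gives $x\in P$ and a label $t$. This label is active, and $(\bar x-\bar x^*)L=Z_t$. The leader of $U_t$ is $\rho$ or $4$, and $v$ agrees with $x^*$ in these coordinates. So $(i,x_i)$ has label $t$ for $i\in\operatorname{supp}U_t$. For the other $i$ we have $x_i=v_i$, and the label is $0$. In case (10), moreover, $x_\rho=v_\rho=x_\rho^*$. Hence $\Psi(x)=0$. □

*Proof of Theorem 4 for $n=4$.* Suppose that $x^*$ is good, and decompose its function $\Psi$ as in (7). If $v\in Y_\rho$ and $\Psi_j(v)>0$, then Claim 10 shows that $v$ is exposed for $V_j$ in scheme $\rho$. So $j\in I(\lambda_\rho)$. It follows that
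$$\sum_{j\in I(\lambda_\rho)}\Psi_j-1\in W(\lambda_\rho)$$
vanishes on $Y_\rho$, and by (ii) it vanishes at $x^*$. Using both values of $\rho$ and (i), we get $1=\Psi(x^*)\ge2$, a contradiction.

Thus no point is good, and $|X|$ is at most (13). Since $\kappa=3$, the estimates (5) and (8) yield (4). □

### 3.5 Proofs of Proposition 6 and Lemmas 7 and 8

*Proof of Proposition 6.* Put $\mu=\lfloor m/2\rfloor$. We assign to $x\in X$ the scenario
$$s(x)=\mu e+2x-\frac{2\epsilon^h\,\xi\cdot x}{w_n}\,e_n.$$
The proof has three steps.

**Step 1: a portfolio whose gap vanishes exactly at the scenarios.** For $a\in A^n$ we have $|H^r\cdot a|\le\gamma m/8\le1/(8\epsilon)$. For large $m$ we also have $w_i\ge3/4>\epsilon^h|\xi_i|$. Hence $2\epsilon^h\xi\cdot x/w_n\in[0,1/3]$ and $s(x)\in\mathbf R^n_+$ for $x\in X$. We claim that
$$|w\cdot a|\ge\epsilon^h\xi\cdot a\quad\text{for }a\in A^n,\quad\text{with equality if and only if }a\in X.\tag{16}$$
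If $a\in C$, this holds because $w\cdot a=\epsilon^h\xi\cdot a$. Otherwise let $r<h$ be the first index with $H^r\cdot a\ne0$. Then $|w\cdot a|\ge\frac34\epsilon^r>\frac18\epsilon^{h-1}\ge\epsilon^h|\xi\cdot a|$.

Write $u=s-\mu e$, so that the basket payoff is $\frac12|w\cdot u|+\frac12w\cdot u$. Consequently $\frac12|w\cdot u|+\sum_ig_i(u_i)$ is the gap of a portfolio whenever the $g_i$ are continuous and piecewise linear, with breakpoints at integers of absolute value at most $m/4+1$. The distance $\delta(\cdot)$ to the set $2A$ is such a function. So we may define a gap $G_0$ by
$$4G_0=2|w\cdot u|+2\sum_{i<n}w_i\delta(u_i)+w_n\delta(u_n)-\epsilon^h\xi\cdot u.$$
Write $u=2a+\theta$ with $a\in A^n$ and $|\theta_i|=\delta(u_i)$. From $|w\cdot u|+\sum_iw_i|\theta_i|\ge2|w\cdot a|$ and $\xi_n=0$ we get
$$4G_0\ge|w\cdot u|+\sum_{i<n}\big(w_i|\theta_i|-\epsilon^h\xi_i\theta_i\big)+2\big(|w\cdot a|-\epsilon^h\xi\cdot a\big).$$
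All terms on the right are nonnegative. If they all vanish, then $a\in X$ by (16), $\theta_i=0$ for $i<n$, and $w\cdot u=0$. This means $s=s(a)$. Conversely, substitution gives $G_0(s(x))=0$ for $x\in X$. Finally, $G_0$ has positive slope at infinity along each $e_i$. Since $w>0$, these are all the directions in $\mathcal R$.

**Step 2: realizing admissible functions.** Given an admissible $\Psi$ as in (6), choose functions $g_i$ as above such that, for all $a\in A$,
$$g_i(2a)=\phi_i(a)\quad(i<n),\qquad g_n(2a-t)=\phi_n(a)+\frac{\sigma(a)w_n}{2\epsilon^h}\,t\quad(0\le t\le1).$$
This is possible because the intervals $[2a-1,2a]$ are disjoint. The function $g(s)=\sum_ig_i(u_i)$ satisfies $g(s(x))=\Psi(x)$. At each point of the finite set $\mathcal S$, either $G_0>0$, or $G_0=0$ and $g\ge0$. By Lemma 2, for small $\eta>0$ the function $G_0+\eta g$ is the gap of a portfolio in $\mathrm{Sub}$. Its value at $s(x)$ is $\eta\Psi(x)$.

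**Step 3: factorization.** This is the argument of [23, 10]. Let $F$ be the set (1). Replace each $\mathcal K_j$ by its smallest face that contains the $j$-th components of all points of $F$. Then $F$ is unchanged, and $\mathcal A$ meets the relative interior of the product cone.

The gap at $s(x)$ is an affine function of $\zeta\in\mathcal A$ that is nonnegative on $F$. By the conic duality theorem [4], it coincides on $\mathcal A$ with
$$c_0(x)+\sum_{j=1}^Rc_j(x)\cdot\zeta_j,\qquad\text{for some }c_0(x)\ge0,\ c_j(x)\in\mathcal K_j^*.$$
Let $V_0$ be the span of $c_0$, and let $V_j$ be the span of the $d$ components of $c_j$. Evaluating at a preimage $\zeta\in F$ of the portfolio from Step 2, and dividing by $\eta$, gives (7). □

*Proof of Lemma 7.* Let $B$ be the set of exposed points. We first show that $B$ contains no $U$-sunflower with $dN'+1$ points and $U\in\mathcal U$. The points of such a sunflower have distinct $\ell(U)$-th coordinates. Let $v^1$ have the largest one, and let $f_1\in V_j$ witness that $v^1$ is exposed. Then $f_1$ is nonzero at fewer than $N'$ other points of the sunflower. Delete those points and $v^1$, and repeat. We obtain $v^1,\dots,v^{d+1}$ and $f_1,\dots,f_{d+1}\in V_j$ with $f_k(v^k)\ne0$ and $f_k(v^l)=0$ for $l>k$. This contradicts $\dim V_j\le d$.

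We next show, by induction on $\dim U$, that a set $B'\subseteq B$ contained in one $U$-flat meets at most $((dN'+1)q^\kappa)^{\dim U}$ $U_0$-flats. This is trivial if $U=\{0\}$ or $U=U_0$. Otherwise take a maximal $U$-sunflower in $B'$, which has at most $dN'$ points. By maximality, each $x\in B'$ forms with one of these points a pair whose type is a proper subspace of $U$, possibly zero. That subspace lies in one of the at most $q^\kappa$ hyperplanes of $U$. So $B'$ is covered by $dN'q^\kappa$ flats of hyperplanes of $U$, and the induction hypothesis applies. The case $U=C_q$ proves the lemma. □

*Proof of Lemma 8.* Take $T=q^{2\kappa b}$ labels for each nonzero subspace $U\subseteq C_q$ and each tag. There are at most $q^{\kappa^2}$ subspaces, so $|\Lambda|+1\le q^{3\kappa b}$. Choose $L$ uniformly, and choose each column of each $Z_t$ uniformly from $U_t$, all independently. We show that each property fails with probability $o(1)$.

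*Properties (b) and (c).* Each equality forbidden in (b) has probability $q^{-E}$. Now fix $t_1,\dots,t_n$ for which the conclusion of (c) fails at some $t$. Then $u\mapsto u^{J_t}$ is a nonzero linear map from $U_t$ to $\mathbf F_q^n/C_q$. Conditionally on the other matrices, each column of $Z_t$ satisfies the hypothesis of (c) with probability at most $1/q$. Altogether, (b) or (c) fails with probability at most
$$\big(n(|\Lambda|+1)^2+(|\Lambda|+1)^n\big)q^{-E}\le(n+1)q^{-n\kappa b}=o(1).$$

*Property (a).* Fix $(v,P)\in\mathcal F$ of type $U$. Put $Q=|U|\le q^\kappa$, and let $\Delta_x=\bar x-\bar v$ modulo $q$. If $g\in\mathbf F_q^D$ is uniform, then $\Delta_xg$ is uniform on $U$ for each $x\in P$.

The vectors $\Delta_xg$ and $\Delta_{x'}g$ are independent unless $\alpha\Delta_x=\alpha'\Delta_{x'}$ for some nonzero linear forms $\alpha,\alpha'$ on $U$. Given $x,\alpha,\alpha'$, at most one $x'\in P$ satisfies this equation, because differences of distinct points of $P$ have column space $U$. So each $x$ is dependent on at most $Q^2$ points, itself included.

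It follows that, for nonempty $P'\subseteq P$ and $u\in U$, the number of $x\in P'$ with $\Delta_xg=u$ has mean $|P'|/Q$ and variance at most $Q|P'|$. Chebyshev's inequality gives
$$\Pr\Big[\#\{x\in P':\Delta_xg=u\}<\frac{|P'|}{2Q}\Big]\le\frac{4Q^3}{|P'|}.\tag{17}$$

Reveal the $E$ columns of $L$ in turn, maintaining a family of disjoint subsets of $P$ that initially consists of $P$ alone. A new column $g$ divides each current subset into $Q$ parts according to $\Delta_xg$. The step *succeeds* if every part contains at least a fraction $1/(2Q)$ of its subset, and then we keep all parts. Otherwise we keep only a largest part of each subset.

Before each step there are at most $Q^{E-1}$ subsets, each of size at least $N/(2Q)^{E-1}$. By (17), the conditional probability that the step fails is at most
$$Q^E\cdot\frac{4Q^3(2Q)^{E-1}}{N}\le\frac{Q^{4E}}{N}\le q^{-2\kappa E}.$$
Thus $b$ or more steps fail with probability at most $E^bq^{-2\kappa Eb}\le q^{-Eb}$.

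If fewer steps fail, the matrices $\Delta_xL$ take at least $Q^{E-b}$ of their $Q^E$ possible values. The $T$ matrices $Z_t$ with subspace $U$ and a given tag then all miss these values with probability at most $(1-Q^{-b})^T\le\exp(-q^{\kappa b})$. Therefore (a) fails with probability at most
$$q^{(d+4)nD}\big(q^{-Eb}+q^{25}\exp(-q^{\kappa b})\big).$$
This is $o(1)$, since $Eb\ge2(d+4)nD$ and $q^{\kappa b}/(D\log q)\to\infty$. □

## 4 Some illustrations

### 4.1 Equal and nearly equal weights

Suppose that $w=e$ and $K_i^j=j$. The partial sums $s_1+\dots+s_i$ of the points of $\mathcal S$ then lie in
$$\Sigma=\big(\{0,\dots,nm\}\cup(K_0-\{0,\dots,nm\})\big)\cap\mathbf R_+.$$
By Lemma 2, $\mathrm{Sub}$ is described by (2) and the following constraints on new variables $u_i(a)$, for $a,a'\in\Sigma$ with $a'\le a$:
$$u_1(a)\ge f_1(a),\qquad u_i(a)\ge u_{i-1}(a')+f_i(a-a')\quad(i\ge2),\qquad z+u_n(a)\le(a-K_0)^+.$$
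This formulation has size $O(n^3m^2)$. After rescaling, and setting the positions in unquoted calls to zero, it applies to the DJX example of [17, Sec. 4.2], where the weights are equal and the strikes are multiples of $2.50$.

For $n\ge4$, Theorem 4 shows that an arbitrarily small change in the weights can destroy this quadratic bound. For $n=4$, the vector $H^1=(3,2,1,0)$ satisfies (H1). Hence the basket (3) with
$$w=(1+3\epsilon,\ 1+2\epsilon,\ 1+\epsilon,\ 1)$$
needs $O(m^2)$ inequalities when $\epsilon=0$, and $m^{3-o(1)}$ inequalities when $0<\epsilon\le1/(6m)$.

### 4.2 Checking a single portfolio

For fixed $n$, membership in $\mathrm{Sub}$ can be tested with $O(m^{\lceil n/2\rceil}\log m)$ arithmetic operations. Split the assets into two groups of at most $\lceil n/2\rceil$ each. The points of $\mathcal S$ of the first kind are handled by sorting, as in Lemma 3.

At a point of the second kind, one group is entirely at strikes. The weighted sum and the payoff of the other group form a point on one of $O(m^{\lceil n/2\rceil})$ segments or half-lines in the plane. The upper envelope of $M$ segments can be computed with $O(M\log M)$ operations [11]. It then suffices to query this envelope once for each choice of strikes in the first group.

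For even $n\ge4$, checking a given portfolio is therefore cheaper, by a factor $m^{1-o(1)}$, than writing down any exact LP for the baskets (3). Our results leave open whether semidefinite formulations with large blocks can save this factor. They also say nothing about approximate formulations, or about methods that generate constraints after seeing the prices.
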